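# Optimal Brownian bridge approximation of the bootstrapped quantile process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely, in probability, the bootstrapped uniform quantile process with sample size $n$ and resampling size $m\to\infty$ can be approximated by Brownian bridges independent of the sample. Uniform approximation is possible if and only if $m=o(n^2/\log^2n)$, and the optimal order is then
$$m^{-1/2}\log m+m^{1/4}n^{-1/2}\{\log_+(m^{3/2}/n)\}^{1/2}.$$
When the second term dominates we find the exact constant. For $m=n$ the optimal error is asymptotically $2^{-1/2}$ times that of the construction of Csörgő and Mason. We also give, for each exponent $\nu$, a necessary and sufficient condition on $m$ for their weighted approximation of this process, which they proved for $\nu<1/4$ and $m\asymp n$. Every $0\le\nu<1/2$ is attained for suitable $m$.

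*Key words and phrases.* Bootstrap, quantile process, weighted approximation, optimal coupling, taut string.

## 1. Introduction and discussion

In the bootstrap of Efron (1979), $m$ observations are drawn with replacement from a sample of size $n$. Let $U_1,\dots,U_n,\xi_1,\dots,\xi_m$ be independent uniform $(0,1)$ variables. Put $U_n(s)=U_{k,n}$, the $k$th order statistic, for $(k-1)/n<s\le k/n$, put $U_n(0)=U_{1,n}$, and define $\xi_m(s)$ likewise. For a population with quantile function $Q$, the quantile functions of the sample and the resample can be represented as $Q(U_n(s))$ and $Q(U_n(\xi_m(s)))$. The basic object is therefore the bootstrapped uniform quantile process
$$\beta_{m,n}(s)=m^{1/2}\{U_n(s)-U_n(\xi_m(s))\},\qquad 0\le s\le1. \tag{1.1}$$

A Gaussian approximation describes the law of (1.1) given the data when the Gaussian process is independent of the data. We call Brownian bridges $\tilde B_n$, defined on a space carrying both samples, *admissible* if $\tilde B_n$ is independent of $(U_1,\dots,U_n)$ for each $n$.

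The quantile part of the main theorem of Csörgő and Mason (1989, Theorem 2.1) assumes $C_1m\le n\le C_2m$. It provides admissible bridges such that, for all $\lambda>0$ and $0\le\nu<1/4$,
$$\sup_{\lambda/m\le s\le1-\lambda/m}\frac{|\beta_{m,n}(s)-\tilde B_n(s)|}{(s(1-s))^{1/2-\nu}}=O_P(m^{-\nu}), \tag{1.2}$$
and such that the unweighted error is almost surely $O(m^{-1/4}(\log m)^{1/2}(\log\log m)^{1/4})$.

For the bootstrapped *empirical* process, Csörgő, Horváth and Kokoszka (2000) later obtained the rate of Komlós, Major and Tusnády (1975). Ray and van der Vaart (2021) have a related coupling for the Bayesian bootstrap. Approximations of quantile processes under other resampling weights are studied by Gu and Ghosal (2008) and Alvarez-Andrade and Bouzebda (2013, 2019). For a single quantile, the $n^{-1/4}$ accuracy of the bootstrap goes back to Singh (1981) and Falk and Reiss (1989). Arcones (2003) showed that the preferred order of $m$ is then $n^{2/3}$, and that consistency fails when $m$ is of order $n^2$ or more. Deheuvels (1998) found a barrier of order $n^{-1/4}$, up to logarithms, for approximating ordinary quantile processes by a Kiefer process. We know of no earlier determination of the best approximation to (1.1).

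Let $m=m(n)\to\infty$, write $\log_+x=\max(\log x,0)$, and set
$$a_n=m^{-1/2}\log m,\qquad r_n=m^{1/4}n^{-1/2}\{\log_+(m^{3/2}/n)\}^{1/2}.$$
In Section 2 we show that uniform approximation by admissible bridges is possible exactly when
$$m(\log n)^2/n^2\to0, \tag{1.3}$$
and that the optimal order is then $a_n+r_n$. If also $r_n/a_n\to\infty$, the smallest possible error is
$$(1+o_P(1))\,r_n\sup_s|\beta_{m,n}(s)|^{1/2}.$$
In Section 3 we find all $m$ and $\nu$ for which (1.2) is possible. Section 4 treats smooth $Q$ and gives examples.

The error in the Csörgő–Mason construction is a remainder of the type studied by Kiefer (1970) and Deheuvels and Mason (1990). Its size involves $\log m$ where $r_n$ has $\log(m^{3/2}/n)$. Our gain comes from absorbing the highest peaks of this remainder into the bridge. We draw a taut string through a tube around the remainder and show that its energy is so small that adding it to the bridge barely changes the conditional law. Taut strings around Wiener paths were studied by Lifshits and Setterqvist (2015), and the entropy inequality we use goes back to Föllmer (1985).

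All our results are in probability and concern the quantile process. We do not determine the best almost sure constant.

## 2. Uniform approximations to the bootstrapped uniform quantile process

Throughout, $m=m(n)\to\infty$ and $C$ denotes absolute constants. We write $\|f\|_T=\sup_T|f|$ and $\|f\|=\|f\|_{[0,1]}$. Put
$$h=m^{-1/2},\qquad \rho=(m/n)^{1/2},\qquad \kappa=m^{3/2}/n,\qquad \sigma=\rho h^{1/2}=h\kappa^{1/2}.$$
Then $r_n=\sigma(\log_+\kappa)^{1/2}$. Condition (1.3) says that $\sigma^2\log n\to0$, and it implies $\sigma^2\log m\to0$.

With $\beta_n(s)=n^{1/2}(s-U_n(s))$ and $k_m(s)=m^{1/2}(s-\xi_m(s))$, we have the identity, used also by Csörgő and Mason,
$$\beta_{m,n}(s)=k_m(s)+\rho\{\beta_n(\xi_m(s))-\beta_n(s)\}. \tag{2.1}$$

Csörgő, Csörgő, Horváth and Mason (1986) constructed a uniform sample together with a Brownian bridge $B=B_m$ such that, for all $\lambda>0$ and $0\le\nu<1/2$,
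$$\|k_m-B\|=O_P(a_n),\qquad \sup_{\lambda/m\le s\le1-\lambda/m}\frac{|k_m(s)-B(s)|}{(s(1-s))^{1/2-\nu}}=O_P(m^{-\nu}). \tag{2.2}$$
An independent copy of their space gives a bridge $B^\circ$ satisfying the same relations with $\beta_n$ and $n$ in place of $k_m$ and $m$. Adding independent randomness, write $B^\circ(t)=W(t)-tW(1)$ with a two-sided Wiener process $W$. Thus
$$\mathcal D=(U_1,\dots,U_n,W)\quad\text{and}\quad\mathcal R=(\xi_1,\dots,\xi_m,B)$$
are independent. The bridge used by Csörgő and Mason is $B$.

Any other admissible $\tilde B_n$ can be put on an extension of this space by drawing it from its conditional law given the two samples. It is then independent of $\mathcal D$, because the $\xi$'s are independent of $\mathcal D$.

We use the following inequality [Csörgő and Révész (1981), Lemma 1.2.1]. For an interval $I$ and $\delta,v>0$,
$$P\Big\{\sup_{x\in I,\ |y-x|\le\delta}|W(y)-W(x)|>v\delta^{1/2}\Big\}\le C(1+|I|/\delta)e^{-v^2/3}. \tag{2.3}$$
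In particular, on a bounded interval the oscillations of $W$ and $B$ over distances $O_P(\delta)$, with $\delta\to0$, are $O_P(\psi(\delta))$, where $\psi(\delta)=(\delta\log(1/\delta))^{1/2}$.

Define
$$Z(s)=\rho\{W(\xi_m(s))-W(s)\},\qquad X=B+Z.$$
Under (1.3) we have
$$\|\beta_{m,n}-X\|=O_P(a_n)+o_P(r_n),\qquad \|Z\|=O_P(\sigma(\log m)^{1/2})=o_P(1), \tag{2.4}$$
and the term $o_P(r_n)$ may be omitted if $m=O(n)$.

Indeed, the second relation follows from (2.3). By (2.1) and (2.2), the first norm is $O_P(a_n+\sigma^2\log n+n^{-1/2})$. If $m=O(n)$ this is $O_P(a_n)$, since $x^{-1}\log x$ is eventually decreasing. If $m>n$, then $n^{-1/2}\le\sigma^2$ and $\log\kappa\ge\frac12\log n$, so $\sigma^2\log n=o(r_n)$.

It follows that $\|\beta_{m,n}\|_T=\|B\|_T+o_P(1)$ under (1.3).

**THEOREM 2.1.** *Let $m\to\infty$, and let $T\subset[0,1]$ be a closed interval of positive length.*

(i) *If (1.3) holds, there are admissible bridges $\tilde B_n$, the same for all $T$, such that*
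$$\|\beta_{m,n}-\tilde B_n\|_T\le r_n\|\beta_{m,n}\|_T^{1/2}+o_P(r_n)+O_P(a_n).$$

(ii) *If (1.3) holds, every admissible sequence satisfies*
$$\|\beta_{m,n}-\tilde B_n\|_T\ge r_n\|\beta_{m,n}\|_T^{1/2}-o_P(r_n)-O_P(a_n).$$

(iii) *For any processes $Y_n$ with continuous paths,*
$$\|\beta_{m,n}-Y_n\|_T\ge\begin{cases}(\frac12-o_P(1))\,a_n,&\text{if }m/n\to0,\\ (\frac12-o_P(1))\,m^{1/2}n^{-1}\log n,&\text{if }m/n\to\infty.\end{cases}$$

**PROOF.** Along those $n$ for which $\kappa\le\log m$, both $r_n$ and $\sigma(\log m)^{1/2}$ are $O(a_n)$. There (ii) is trivial, and (i) holds with $\tilde B_n=B$ by (2.4). In proving (i) and (ii) we may therefore assume that $L:=\log\kappa\to\infty$.

*Proof of (i).* Put
$$u=L^{1/2}+L^{1/4},\qquad N=\lceil1/\sigma\rceil,\qquad \ell=1/N,\qquad t_j=j\ell,$$
so that $\sigma/2\le\ell\le\sigma$ for large $n$. For $0\le j\le N$ let $I_j=[t_{j-1},t_{j+1}]$ and $\phi_j(t)=(1-|t-t_j|/\ell)_+$. The $\phi_j$ sum to one on $[0,1]$.

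On $I_j$ we freeze the lag in $Z$ at a value known at the left endpoint:
$$b_j=B(t_{j-1}\vee0),\qquad Z_j(t)=\rho\{W(t-hb_j)-W(t)\}.$$
The tube around $Z_j$ will have half-width
$$\tau_j=\sigma uv_j^{1/2},\qquad\text{where } v_j=|b_j|+1/L.$$
Define
$$A_j=\sup_{I_j}(|Z_j|-\tau_j)_+,\qquad D_j(x)=\sup_{s\le x\le t,\ s<t}\frac{(|Z_j(t)-Z_j(s)|-2\tau_j)_+}{t-s}.$$

Given $B$, and for fixed $x$, the process $y\mapsto Z_j(x+hv_jy)/(\sigma v_j^{1/2})$ is distributed as $W(y-c)-W(y)$ with $c=b_j/v_j\in[-1,1]$. On this time scale $I_j$ has length at most $2\kappa^{1/2}/v_j$. Set $\theta=\exp(-L^{3/4}/2)$. For any fixed $C$ and large $n$,
$$e^{Cu-u^2/2}\le\kappa^{-1/2}\theta,\qquad e^{Cu-u^2}\le\kappa^{-1}\theta.$$
Proposition 2 of the Appendix and $v_j\ge1/L$ now give
$$\begin{aligned}P\{A_j>0\mid B\}&\le CL\theta,\\ E(A_j^2\mid B)&\le C\sigma^2(1+v_j)\theta,\\ E(D_j(x)^2\mid B)&\le C\sigma^2h^{-2}v_j^{-1}\kappa^{-1}\theta\le CL\theta.\end{aligned} \tag{2.5}$$

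For $1\le j\le N-1$, Proposition 1 provides an absolutely continuous $g_j$, depending measurably on $(W,b_j)$, such that on $I_j$
$$|g_j-Z_j|\le\tau_j,\qquad |g_j|\le A_j,\qquad |g_j'|\le D_j+A_j/\ell\quad\text{a.e.}$$
Put $g_0=g_N=0$ and $g=\sum_j\phi_jg_j$. Then $g(0)=g(1)=0$. For almost every $x$, $|g'(x)|$ is bounded by a sum of two terms of the form $D_j(x)+2A_j/\ell$. By (2.5),
$$E\int_0^1g'(x)^2\,dx\le CL\theta\to0.$$

Since $\phi_j$ vanishes before $t_{j-1}$, for fixed $\mathcal D$ the process $g$ is adapted to the filtration of $B$. Proposition 3 therefore gives a bridge $\tilde B_n$, independent of $\mathcal D$, with
$$P\{\tilde B_n\ne B+g\}\to0. \tag{2.6}$$

It remains to estimate $X-(B+g)=Z-g$. By (2.5), with probability tending to one $A_0=A_N=0$. In that case $|Z_j-g_j|\le\tau_j$ on $I_j$ for every $j$, and
$$|Z-g|\le\sum_j\phi_j|Z-Z_j|+\sum_j\phi_j\tau_j. \tag{2.7}$$

Put $\delta=a_n+\psi(\sigma)$, so that $\delta\to0$. Uniformly in $j$ and $t\in I_j\cap[0,1]$, both $|B(t)-b_j|$ and $|k_m(t)-b_j|$ are $O_P(\delta)$. Hence the second sum in (2.7) is $r_n\{|B(t)|^{1/2}+o_P(1)\}$, uniformly in $t$.

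Since $\xi_m(t)=t-hk_m(t)$ and $h\delta\ge1/m$, the first sum is
$$O_P(\rho\psi(h\delta))=O_P(\sigma(\delta\log m)^{1/2}).$$
This is $o_P(r_n)$, because $\delta\log m=o(L)$. To see the latter, note that if $\kappa\le m^{1/2}$, then $\sigma\le m^{-1/4}$ and $\delta\log m\to0$, while otherwise $\log m\le2L$. Together with (2.4) and (2.6), this proves (i).

*Proof of (ii).* We apply Proposition 4. Let $K=\lceil L\rceil$ and $q=\lfloor\kappa^{1/2}/K^2\rfloor$. Divide $T$ into $K$ equal intervals. Let $\mathcal T$ consist of the pairs $(I,d)$ in which $I$ is one of these intervals and $d=-hz/K$ for an integer $z$ with $0<|z|\le K^2$. Then $q|d|\le\sigma/K\le|I|$ for large $n$.

Let $s^*$ maximize $|B|$ on $T$. Choose $I$ containing $s^*$, and let $z$ be the permitted integer nearest to $KB(s^*)$. Then
$$\sup_I|k_m-z/K|\to_P0,\qquad |z|/K=\|B\|_T+o_P(1).$$
Since $\|B\|_T$ is positive and has a fixed law, condition (A.1) holds.

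As $\log q\sim L/2$, the first term on the right of (A.2) is $r_n\{\|B\|_T^{1/2}+o_P(1)\}$. The second is $O_P(\sigma(K^{-1}\log K)^{1/2})=o_P(r_n)$. Now (2.4) gives (ii).

*Proof of (iii).* A continuous function misses a jump by at least half its size, so it suffices to find large jumps inside $T$. By the exponential representation of uniform spacings, the largest of a fixed positive fraction of the spacings of a sample of size $n$ is $(1+o_P(1))n^{-1}\log n$.

Suppose $m/n\to0$. Among the $k$ with $k/m$ interior to $T$, choose the one maximizing $\Delta=\xi_{k+1,m}-\xi_{k,m}$. Then $\Delta=(1+o_P(1))m^{-1}\log m$. Given the $\xi$'s, the jump of $U_n(\xi_m(\cdot))$ at $k/m$ is a sum of $n\Delta+O(1)$ consecutive spacings of the $U$'s. Since $n\Delta\to_P\infty$, it equals $(1+o_P(1))\Delta$ by Chebyshev's inequality. All jumps of $U_n$ are $O_P(n^{-1}\log n)=o_P(\Delta)$. Thus $\beta_{m,n}$ has a jump of size $(1+o_P(1))a_n$.

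Suppose $m/n\to\infty$. Let $i\in\{1,\dots,n-1\}$ be any function of the $U$'s, and put $t=m^{-1}\#\{k:\xi_k\le i/n\}$. We claim that $nt/i\to_P1$ and that, with probability tending to one,
$$|\beta_{m,n}(t+)-\beta_{m,n}(t)|\ge m^{1/2}(U_{i+1,n}-U_{i,n}). \tag{2.8}$$

Given $i$, the variable $mt$ is binomial with variance at least $m/(2n)$. This gives the first claim, and shows that its largest atom is $O((n/m)^{1/2})$. The integers $k$ with $nk/m\in\mathbb Z$ are at least $m/n$ apart. By unimodality,
$$P\{nt\in\mathbb Z\}\le n/m+O((n/m)^{1/2})\to0.$$
If $nt\notin\mathbb Z$, then $0<t<1$, the function $U_n$ is continuous at $t$, and $\xi_m(t)\le i/n<\xi_m(t+)$. This proves (2.8).

To finish, choose $i$ to maximize $U_{i+1,n}-U_{i,n}$ subject to $i/n$ lying in the middle third of $T$. □

**COROLLARY 2.2.** *Let $m$ and $T$ be as in Theorem 2.1.*

(a) *Admissible bridges with $\|\beta_{m,n}-\tilde B_n\|_T\to_P0$ exist if and only if (1.3) holds.*

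(b) *For positive $\varepsilon_n\to0$, admissible bridges with $\|\beta_{m,n}-\tilde B_n\|_T=O_P(\varepsilon_n)$ exist if and only if $a_n+r_n=O(\varepsilon_n)$.*

(c) *If (1.3) holds and $r_n/a_n\to\infty$, the bridges of Theorem 2.1(i) satisfy*
$$r_n^{-1}\|\beta_{m,n}-\tilde B_n\|_T\to_{\mathscr D}\|B\|_T^{1/2}.$$

**PROOF.** Condition (1.3) is equivalent to $r_n\to0$. If it fails, then along a subsequence $m^{1/2}n^{-1}\log n$ is bounded away from zero and $m/n\to\infty$. So (a) follows from (i) and (iii). Part (c) and the sufficiency in (b) follow from (i) and (ii).

For necessity in (b), (1.3) holds by (a). Every subsequence has a further subsequence along which
$$r_n/a_n=(\kappa\log_+\kappa)^{1/2}/\log m$$
either tends to infinity or is bounded. In the first case apply (ii). In the second case $m/n\to0$, and we apply (iii). □

**REMARK 1.** Suppose that (1.3) holds and $\kappa/\log m\to\infty$. Then the bridge $B$ of Csörgő and Mason satisfies
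$$\|\beta_{m,n}-B\|_T=\sigma(\log m)^{1/2}\{\|B\|_T^{1/2}+o_P(1)\}. \tag{2.9}$$
By (2.4) it suffices to check this for $\|Z\|_T$. The upper bound is Lévy's modulus of continuity at distance $h\|k_m\|_T$. For the lower bound, repeat the proof of (ii) with $K=\lceil\log m\rceil$ and $q=\lfloor m^{1/2}/K^3\rfloor$. The last term of (A.2) is now absent.

## 3. Weighted approximations to the bootstrapped uniform quantile process

**THEOREM 3.1.** *Let $m\to\infty$, $\lambda>0$ and $\nu\ge0$. Admissible bridges satisfying (1.2) exist if and only if $\nu<1/2$ and*
$$\begin{cases}m=O(n),&\text{when }0\le\nu<1/4,\\ m\log m\,(\log\log m)^{1/2}=O(n),&\text{when }\nu=1/4,\\ m^{1/2+2\nu}\log m=O(n),&\text{when }1/4<\nu<1/2.\end{cases} \tag{3.1}$$
*In that case one may take $\tilde B_n=B$.*

**PROOF.** Write $S=[\lambda/m,1-\lambda/m]$ and $w(s)=s(1-s)$.

*Sufficiency.* In all three cases $\rho=O(1)$. The ratios $\xi_m(s)/s$ and $(1-\xi_m(s))/(1-s)$, and their reciprocals, are $O_P(1)$ uniformly on $S$ [Wellner (1978)]. So, with probability as close to one as we wish, $s$ and $\xi_m(s)$ lie in $[\lambda'/n,1-\lambda'/n]$ for all $s\in S$ and some fixed $\lambda'>0$.

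By (2.2) and its counterpart for $\beta_n$, we may replace $k_m$ by $B$ and $\beta_n$ by $B^\circ$ in (2.1). The error is $O_P(m^{-\nu})w(s)^{1/2-\nu}$. It remains to prove that
$$\rho m^\nu\sup_S\frac{|B^\circ(\xi_m(s))-B^\circ(s)|}{w(s)^{1/2-\nu}}=O_P(1). \tag{3.2}$$
We treat $s\le1/2$. The other half is handled in the same way after reflection.

For those $j\ge1$ with $s_j:=2^{-j}\ge\lambda/m$, put
$$S_j=S\cap(s_j/2,s_j],\qquad x_j=ms_j,\qquad y_j=1+s_j^{-1/2}\sup_{S_j}|k_m|.$$
By (2.2) with $\nu=0$, we have $y_j\le O_P(1)+s_j^{-1/2}\|B\|_{[0,s_j]}$ uniformly in $j$. The last variables have uniformly sub-Gaussian tails. The sums $\sum_j(2+j)^{-2}$ and $\sum_j(e+x_j)^{-1}$ are bounded in $m$. Two union bounds therefore give, uniformly in $j$,
$$y_j\le O_P(1)\min\{\log(2+j),\ \log(e+x_j)\}^{1/2}. \tag{3.3}$$
The linear part of $B^\circ$ contributes $O_P(m^{\nu-1/2}\max_jy_j)=o_P(1)$ to (3.2). So we may replace $B^\circ$ by $W$.

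On $S_j$ we have $|\xi_m(s)-s|\le\delta_j:=y_js_jx_j^{-1/2}$. By (2.3), conditionally on $\mathcal R$,
$$P\Big\{\sup_{S_j}|W(\xi_m(s))-W(s)|>v(\delta_j\log(e+x_j))^{1/2}\,\Big|\,\mathcal R\Big\}\le C(1+x_j^{1/2})(e+x_j)^{-v^2/3}.$$
The sum of these bounds over $j$ tends to zero as $v\to\infty$, uniformly in $m$. Thus the quantity to be bounded is at most
$$O_P(1)\,\rho\max_jx_j^{\nu-1/4}\{y_j\log(e+x_j)\}^{1/2}.$$
By (3.3), this is

- $O_P(\rho)$ if $\nu<1/4$;
- $O_P(\rho(\log m)^{1/2}(\log\log m)^{1/4})$ if $\nu=1/4$;
- $O_P(\rho m^{\nu-1/4}(\log m)^{1/2})$ if $\nu>1/4$.

Each is $O_P(1)$ under (3.1).

*Necessity.* Assume (1.2). Suppose that $m/n\to\infty$ along a subsequence, and apply (2.8) with $i=1$. The jump lies at $t=(1+o_P(1))/n$, which is interior to $S$ with probability tending to one. So $m^\nu$ times the left side of (1.2) is at least
$$(\tfrac12-o_P(1))\,(m/n)^{1/2+\nu}\,n(U_{2,n}-U_{1,n})\to_P\infty.$$
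Hence $m=O(n)$, which settles $\nu<1/4$.

If $\nu>1/4$, Corollary 2.2(b) with $T=[1/4,3/4]$ gives $a_n+r_n=O(m^{-\nu})$. This forces $\nu<1/2$ and $\kappa\log_+\kappa=O(m^{1-2\nu})$. It follows that $\kappa=O(m^{1-2\nu}/\log m)$, which is (3.1).

Finally let $\nu=1/4$, and suppose that along a subsequence
$$G_n:=\rho(\log m)^{1/2}(\log\log m)^{1/4}\to\infty.$$
Then eventually $\rho\ge1/\log m$. We now put $J=\lfloor(\log m)/8\rfloor$ and $s_j=4^{-j}$, so that $s_j\ge m^{-1/4}$ for $j\le J$.

We apply Proposition 4 with $q=\lfloor m^{1/8}\rfloor$. The family $\mathcal T$ consists of the pairs
$$I=[s_j,\ s_j(1+1/\log m)],\qquad d=-hzs_j^{1/2},$$
where $1\le j\le J$ and $z$ is an integer with $0<|z|\le\log m$. For all these pairs,
$$q^2|d|/|I|\le m^{-1/8}(\log m)^2. \tag{3.4}$$
Choose $j$ attaining $M=\max_{j\le J}|B(s_j)|s_j^{-1/2}$, and let $z$ be the permitted integer nearest to $B(s_j)s_j^{-1/2}$.

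Write $B(t)=V(t)-tV(1)$ with a Wiener process $V$. The variables $\{V(s_i)-V(s_{i+1})\}/(3s_i/4)^{1/2}$, $1\le i<J$, are independent standard normal. In absolute value they are all at most $3^{1/2}M+O_P(1)$. Also $M=O_P((\log J)^{1/2})$. Hence, with probability tending to one,
$$|z|\ge\tfrac12(\log\log m)^{1/2},\qquad |z-B(s_j)s_j^{-1/2}|\le\tfrac12.$$
A union bound over the $J$ intervals gives
$$s_j^{-1/2}\sup_{s\in I}|B(s)-B(s_j)|=O_P((\log J/\log m)^{1/2})=o_P(1).$$
Moreover $s_j^{-1/2}\|k_m-B\|\to_P0$. The left side of (A.1) is therefore $O_P(1/|z|)=o_P(1)$.

By (3.4) and $\rho\ge1/\log m$, the second term on the right of (A.2) is negligible relative to the first. So there is $c>0$ such that, with probability tending to one,
$$m^{1/4}s_j^{-1/4}\|X-\tilde B_n\|_I\ge cG_n.$$
Since $m=O(n)$, (2.4) gives $m^{1/4}s_j^{-1/4}\|\beta_{m,n}-X\|\to_P0$. As $I\subset S$ and $w\le2s_j$ on $I$, this contradicts (1.2). □

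## 4. The general bootstrapped quantile process: examples

Let $T\subset(0,1)$, and suppose that $Q$ is twice continuously differentiable with $Q'>0$ on a neighbourhood of $T$. Under (1.3), the mean value theorem gives, uniformly on $T$,
$$\frac{m^{1/2}\{Q(U_n(s))-Q(U_n(\xi_m(s)))\}}{Q'(s)}=\beta_{m,n}(s)+O_P(m^{-1/2}+n^{-1/2}).$$
The error is $o_P(a_n+r_n)$. Hence parts (i) and (ii) of Theorem 2.1 also hold on $T$ for the process on the left.

**EXAMPLE 1.** For $m=n$ we have $r_n=2^{-1/2}n^{-1/4}(\log n)^{1/2}$. The optimal error is asymptotically $2^{-1/2}$ times the error (2.9), and (1.2) is possible exactly for $\nu<1/4$. For $m\asymp n^\gamma$ with $2/3<\gamma<2$, the ratio of the two errors tends to $(3/2-1/\gamma)^{1/2}$.

**EXAMPLE 2.** By Corollary 2.2, the Komlós–Major–Tusnády rate $m^{-1/2}\log m$ is attainable by admissible bridges if and only if
$$m=O\big(n^{2/3}(\log n)^{4/3}(\log\log n)^{-2/3}\big).$$
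Taking $m$ of exactly this order gives the best rate over all resampling sizes, namely $(n^{-1}\log n\log\log n)^{1/3}$. For this $m$ the error (2.9) is larger by a factor of order $(\log n/\log\log n)^{1/2}$.

## APPENDIX

**Taut strings, Gaussian estimates and a lower bound.**

**PROPOSITION 1.** *Let $z$ be continuous on $I=[\alpha,\beta]$, and let $\tau,\ell>0$. Put $A=\sup_I(|z|-\tau)_+$ and*
$$D(x)=\sup\Big\{\frac{(|z(t)-z(s)|-2\tau)_+}{t-s}:\ \alpha\le s\le x\le t\le\beta,\ s<t\Big\}.$$
*There is an absolutely continuous $g$, depending measurably on $(z,\tau)$, such that on $I$ we have $|g-z|\le\tau$, $|g|\le A$ and $|g'|\le\max(D,A/\ell)$ a.e.*

**PROOF.** Minimize $\int g'^2$ over absolutely continuous functions on $[\alpha-\ell,\beta+\ell]$ that vanish at both ends and satisfy $|g-z|\le\tau$ on $I$. The feasible functions of finite energy form a nonempty closed convex subset of a Hilbert space, so there is a unique minimizer $g$. It depends measurably on $(z,\tau)$, being the limit of the minimizers with the constraint imposed only at the first $k$ points of a dense sequence. Truncation at $\pm A$ preserves the constraints and does not increase the energy, so $|g|\le A$.

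Call a point of $I$ an upper contact if $g=z+\tau$ there, and a lower contact if $g=z-\tau$. On an open interval without upper contacts, $g$ can be perturbed upwards, and minimality makes it concave there. Similarly, $g$ is convex on an open interval without lower contacts.

Suppose that $g'(x)>0$ at some $x\in I$. Let $s$ be the last upper contact in $[\alpha,x]$, or $\alpha-\ell$ if there is none. Let $t$ be the first lower contact in $[x,\beta]$, or $\beta+\ell$ if there is none. Then $s<t$, and $g$ is concave on $[s,x]$ and convex on $[x,t]$. Hence
$$g'(x)(t-s)\le g(t)-g(s).$$
If both points are contacts, the right side equals $z(t)-z(s)-2\tau$, so $g'(x)\le D(x)$. Otherwise $t-s\ge\ell$ and the right side is at most $A$. Negative slopes are treated symmetrically. □

**PROPOSITION 2.** *Let $\zeta(t)=W(t-c)-W(t)$ with $|c|\le1$. There are absolute constants $C$ and $u_0$ such that, for $u\ge u_0$ and $R>0$,*
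$$P\{\|\zeta\|_{[0,R]}>u\}+E(\|\zeta\|_{[0,R]}-u)_+^2\le C(1+R)e^{Cu-u^2/2},$$
$$E\sup_{s\le0\le t,\ s<t}\Big\{\frac{(|\zeta(t)-\zeta(s)|-2u)_+}{t-s}\Big\}^2\le Ce^{Cu-u^2}.$$

**PROOF.** Let $M$ be the supremum of the absolute value of a continuous centred Gaussian process with variances at most $v$, and suppose $EM\le\mu\le y$. The inequality of Borell (1975) states that $P\{M>y\}\le e^{-(y-\mu)^2/(2v)}$. Integrating it gives
$$E(M-y)_+^2\le2ve^{-(y-\mu)^2/(2v)}.$$
The process $\zeta$ is stationary, with
$$\operatorname{Var}\zeta(t)\le1,\qquad E\|\zeta\|_{[0,1]}\le C,\qquad \operatorname{Var}(\zeta(t)-\zeta(s))=2\min(|t-s|,|c|).$$
Covering $[0,R]$ by unit intervals gives the first assertion.

For $k\in\mathbb Z$ put $M_k=\sup_{|s|,|t|\le2^k}|\zeta(t)-\zeta(s)|$ and $e_k=E(M_k-2u)_+^2$. The second expectation is at most $4\sum_k4^{-k}e_k$.

For $k\ge0$ we have two bounds:
$$e_k\le C4^ke^{Cu-u^2},\qquad e_k\le C2^ke^{Cu-u^2/2}.$$
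The first comes from summing over pairs of unit intervals, with $v=2$. The second follows from the first assertion. Use the first for the at most $u^2+1$ indices with $2^k\le e^{u^2/2}$, and the second for the rest. The total contribution is at most $Ce^{Cu-u^2}$.

For $k<0$, take $v=2^{k+2}$ and an absolute constant $\mu\ge EM_0$. With $\chi=(2u-\mu)^2/4\ge1$,
$$\sum_{k<0}4^{-k}e_k\le4\sum_{k<0}4^{-k}\exp(-2^{-k-1}\chi)\le Ce^{-\chi}\le Ce^{Cu-u^2}.\qquad□$$

**PROPOSITION 3.** *Let $B$ be a Brownian bridge independent of $\mathcal D$. Let $g$ be an absolutely continuous process with $g(0)=g(1)=0$ and $E\int_0^1g'^2<\infty$, adapted to the filtration generated by $\mathcal D$ and the past of $B$. On an extension of the space there is a Brownian bridge $\tilde B$, independent of $\mathcal D$, with*
$$P\{\tilde B\ne B+g\}\le\tfrac12\Big(E\int_0^1g'^2\Big)^{1/2}.$$

**PROOF.** Condition on $\mathcal D$. The process $V(t)=B(t)+\int_0^tB(s)(1-s)^{-1}ds$ is a Wiener process in the filtration of $B$. We have $B=\Phi(V)$ for the linear map
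$$\Phi(y)(t)=(1-t)\int_0^t(1-s)^{-1}dy(s).$$
Also $g=\Phi(f)$, where $f(0)=0$ and $f'(s)=g'(s)+g(s)/(1-s)$. The difference $f'^2-g'^2$ is the derivative of $g(s)^2/(1-s)$, which vanishes at $0$ and tends to zero at $1$. So $\int f'^2=\int g'^2$.

For an adapted drift $f$, the relative entropy of the law of $V+f$ with respect to Wiener measure is at most $\frac12E\int f'^2$ [Lehec (2013), Proposition 1]. Apply Pinsker's inequality and then the map $\Phi$. The conditional law of $B+g$ is thus within total variation distance $\frac12\{E(\int g'^2\mid\mathcal D)\}^{1/2}$ of the bridge law. Take the maximal coupling conditionally on $\mathcal D$, and use Jensen's inequality. □

**PROPOSITION 4.** *In the setting of Section 2, let $\tilde B_n$ be a bridge independent of $\mathcal D$. Let $q=q_n\to\infty$ be integers. Let $\mathcal T=\mathcal T_n$ be a finite nonrandom family of pairs $(I,d)$, where $I\subset[0,1]$ is a closed interval and $0<q|d|\le|I|$. Suppose that $(I,d)\in\mathcal T$ is selected as a function of $\mathcal R$ in such a way that*
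$$\eta:=|d|^{-1}\sup_{s\in I}|\xi_m(s)-s-d|\to_P0. \tag{A.1}$$
*Then*
$$\|X-\tilde B_n\|_I\ge(1-o_P(1))\rho(2|d|\log q)^{1/2}-O_P(1)\,q|d|\Big\{\frac{\log(2\#\mathcal T)}{|I|}\Big\}^{1/2}. \tag{A.2}$$
*The last term may be omitted if $\tilde B_n=B$.*

**PROOF.** For each pair in $\mathcal T$, place $p=\lfloor|I|/(q|d|)\rfloor$ adjacent blocks of length $q|d|$ in $I$. In each block mark the midpoints of its $q$ subintervals of length $|d|$. The values of $\Gamma(t)=W(t+d)-W(t)$ at the marked points are independent $N(0,|d|)$ variables.

Let $t_i^+$ and $t_i^-$ be the marked points of block $i$ at which $\Gamma$ is largest and smallest. Put
$$\Lambda(f)=\frac1{2p}\sum_{i=1}^p\{f(t_i^+)-f(t_i^-)\}.$$
Then $|\Lambda(f)|\le\|f\|_I$, and for a fixed pair the functional $\Lambda$ depends only on $W$. With $\Gamma^*(t)=W(\xi_m(t))-W(t+d)$,
$$\Lambda(X-\tilde B_n)=\rho\Lambda(\Gamma)+\rho\Lambda(\Gamma^*)+\Lambda(B)-\Lambda(\tilde B_n).$$

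For the first two terms, condition on $\mathcal R$. This fixes the selected pair and does not change the law of $W$. The maximum of $q$ independent standard normal variables, divided by $(2\log q)^{1/2}$, tends to one in mean. Hence
$$\Lambda(\Gamma)=(1+o_P(1))(2|d|\log q)^{1/2}.$$
Each $\Gamma^*(t)$, $t\in I$, is conditionally centred normal with variance at most $\eta|d|$. Bounding by the maximum over the marked points of each block gives
$$E(|\Lambda(\Gamma^*)|\mid\mathcal R)\le(2\eta|d|\log2q)^{1/2}.$$
By (A.1), the second term is negligible relative to the first.

For the last two terms, condition on $W$ instead. Each of $B$ and $\tilde B_n$ remains a Brownian bridge. For a fixed pair, the intervals between $t_i^-$ and $t_i^+$ are disjoint and have length at most $q|d|$. So $\Lambda(B)$ and $\Lambda(\tilde B_n)$ are each centred normal with variance at most
$$\frac{q|d|}{4p}\le\frac{q^2d^2}{2|I|}.$$
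A union bound over $\mathcal T$ controls both terms for all pairs at once, and in particular for the selected pair. If $\tilde B_n=B$, the two terms cancel. □
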